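# The Price of Linear Realizability Is $2^d$: Sharp Model-free Reinforcement Learning for Average-reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of reinforcement learning in average-reward Markov Decision Processes (MDPs) whose optimal action-value function is linear in $d$ known features, with no further structure on the dynamics. If $H$ bounds the span of the optimal bias function, the minimax regret after $T\ge 2^dH$ steps is $\sqrt{2^dHT}$ up to logarithmic factors. The upper bound is attained by a model-free algorithm, for any number of states and actions, and needs only the differences between action values to be linear. The lower bound holds with two actions, even if the agent also has a simulator. For finite-horizon MDPs with a simulator, we show that the sample complexity is $2^{(1+o(1))d}$ at polynomial horizon and accuracy. The main tool is a robust form of the fractional illumination theorem for convex bodies.

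## 1 Introduction

Model-free reinforcement learning (RL) is attractive because it needs little memory and combines naturally with function approximation. For average-reward MDPs, Zhang and Xie (2023) showed that small memory is compatible with $\sqrt T$ regret. Their algorithm stores $O(SA)$ numbers and has regret $\widetilde O(S^5A^2H\sqrt T)$ in weakly communicating MDPs with $S$ states, $A$ actions and bias span $H$. It rests on two observations: the optimal policy depends only on differences of values, and a trajectory with small regret measures these differences. The algorithm, however, needs a table.

The most basic assumption for function approximation is *linear realizability*: the optimal action-value function is a linear combination of $d$ known features. Positive results usually add more, such as linear transitions or Bellman completeness. Without such additions, finite-horizon problems can require $2^{\Omega(d)}$ samples (Weisz et al., 2021a; Wang et al., 2021).

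These lower bounds do not tell us how hard the problem is. The construction of Wang et al., for instance, hides the truth among $e^{d/288}$ candidates and uses as many actions. With polynomially many actions, the exponent proved by Weisz et al. (2022) is of order $d^{1/4}$. On the other side, trying every parameter in a grid takes more than $\epsilon^{-d}$ samples for accuracy $\epsilon$. We therefore ask: what is the exact cost of learning from realizability alone, and does it depend on the number of actions?

**Contributions.** We show that $d$ features cost as much as a table with $2^d$ entries.

- In the online setting, we give a model-free algorithm with regret $\widetilde O(\sqrt{2^dHT})$ (Theorem 1). If the action gaps are linear only up to a factor $\kappa$, the same bound holds with $(1+\kappa)^d$ in place of $2^d$. A variant with $O(d^2)$ memory keeps the optimal dependence on $H$ and $T$ (Theorem 2).
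- We prove a matching lower bound for communicating MDPs with **two** actions (Theorem 3). Up to logarithmic factors, the minimax regret is thus the same for every $A\ge2$.
- In the simulator setting, we show that the exponent of the finite-horizon problem of Weisz et al. (2021a) is also $2^d$ (Theorem 4).

### 1.1 Additional Related Work

**Average-reward MDPs.** The tabular minimax regret is $\widetilde\Theta(\sqrt{HSAT})$ for large $T$ (Jaksch et al., 2010; Zhang and Ji, 2019; Zamir et al., 2026). Zurek and Chen (2026) study optimal model-free learning from a tabular simulator. With function approximation, $\sqrt T$ regret is known for linear MDPs (Wei et al., 2021) and under eluder-type conditions on Bellman errors (He et al., 2024). Realizability implies neither condition.

**Linear realizability.** Polynomial bounds are known for deterministic systems (Wen and Van Roy, 2013) and when the optimal state values are linear as well (Du et al., 2021). With a simulator and a fixed number of actions, they are known for linear optimal state values (Weisz et al., 2021b) and for linear optimal action values with deterministic transitions (Weisz et al., 2022). The latter paper asks about stochastic transitions. Theorem 3 answers the average-reward version of that question negatively.

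| Work | Assumption | Result |
|---|---|---|
| Zhang and Xie (2023) | tabular | regret $\widetilde O(S^5A^2H\sqrt T)$ |
| Wei et al. (2021) | linear MDP | regret $H\sqrt{d^3T}$, up to logarithms |
| Weisz et al. (2021a) | linear $Q^*$, horizon $L$ | $2^{\Omega(\min\{d,L\})}$ samples, exponentially many actions |
| Weisz et al. (2022) | linear $Q^*$, horizon $L$ | $2^{\Omega(\min\{d^{1/4},L^{1/2}\})}$ samples, polynomially many actions |
| **Theorems 1 and 3** | linear $q^*$, average reward | regret $\widetilde\Theta(\sqrt{2^dHT})$, any $A\ge2$ |
| **Theorem 4** | linear $Q^*$, polynomial horizon | $2^{(1+o(1))d}$ samples |

**Convex geometry.** Hadwiger conjectured that a convex body in $\mathbb R^d$ can be covered by $2^d$ translates of its interior, or equivalently illuminated from $2^d$ directions. Gorodzha (2026) proved the fractional version, posed by Naszódi (2009), by means of an overlap energy. We borrow that idea in Step 2 of the proof of Proposition 1. We also use expectile regions (Cascos and Ochoa, 2021) and lift zonoids (Koshevoy and Mosler, 1998). The point set behind Theorem 4 combines error-correcting codes with the perturbation of the cube that Gerencsér and Harangi (2019) used for acute sets.

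## 2 Preliminaries

The MDP has finitely many states, and each state has finitely many actions. At step $t$ the agent sees $s_t$, plays $a_t$, receives $r_t\in[0,1]$ with mean $r(s_t,a_t)$, and moves to $s_{t+1}\sim P_{s_t,a_t}$. We assume that the optimality equations
$$\rho^*+q^*(s,a)=r(s,a)+P_{s,a}h^*,\qquad h^*(s)=\max_a q^*(s,a)\tag{1}$$
have a solution, as they do in every weakly communicating MDP (Puterman, 1994). Here $\rho^*\in[0,1]$ is the optimal average reward. The agent knows a number $H\ge1$ with $\max h^*-\min h^*\le H$. Its regret is $\mathrm R(T)=\sum_{t=1}^T(\rho^*-r_t)$.

At the current state, the agent sees a feature vector $\phi(s,a)\in\mathbb R^d$ for each action, with $\|\phi(s,a)\|\le1$ and $d\ge2$. Define the true gap and the gap predicted by $\theta$:
$$\Delta(s,a)=h^*(s)-q^*(s,a),\qquad \Delta_\theta(s,a)=\max_{a'}\langle\theta,\phi(s,a')-\phi(s,a)\rangle .$$

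**Assumption 1.** For known $B,\kappa\ge1$ there is an unknown $\theta^*$ with $\|\theta^*\|\le B$ and $\Delta_{\theta^*}\le\Delta\le\kappa\Delta_{\theta^*}$ at all state-action pairs.

We say that $q^*$ is *linear* if $q^*=\langle\theta^*,\phi\rangle$ with $\|\theta^*\|\le B$. This gives Assumption 1 with $\kappa=1$. The assumption also covers $q^*(s,a)=\psi_s(\langle\theta^*,\phi(s,a)\rangle)$ for unknown, state-dependent functions $\psi_s$ with slopes in $[1,\kappa]$.

**Notation.** The policy $\pi_p$ plays a maximizer of $\langle p,\phi(s,\cdot)\rangle$. Norms are Euclidean, $\mathbb B$ is the unit ball, and $f_+=\max\{f,0\}$. For a failure probability $\delta\in(0,1)$, put
$$\iota=\ln(5T^2/\delta),\qquad \Lambda=\ln(5\kappa dBT/\delta),\qquad \beta(n)=5\sqrt{Hn\iota}+10H\iota .$$
In our results, $\widetilde O$ hides polynomials in $d$ and in the logarithms of the other parameters. Since $d\le\log_2T$ when $T\ge2^d$, these factors are polylogarithmic in the range of interest.

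## 3 Overview of Techniques

**Regret as a measurement.** Along any trajectory, the regret is close to the sum of the gaps. This identity underlies the value-difference estimators of Zhang and Ji (2019) and Zhang and Xie (2023). We need it with the optimal dependence on $H$.

**Lemma 1.** *For any agent, with probability at least $1-\delta$, every interval $I\subseteq\{1,\dots,T\}$ satisfies*
$$\Big|\sum_{t\in I}\Delta(s_t,a_t)-\sum_{t\in I}(\rho^*-r_t)\Big|\le\beta(|I|).$$

Suppose for now that $\kappa=1$ and that $\rho^*$ is known. Play $\pi_p$ until its regret $D$ is well above the noise, and let $G(\theta)=D^{-1}\sum_t\Delta_\theta(s_t,a_t)$. The agent can compute $G$ without a model. This function is convex, $G(p)=0$, and $G(\theta^*)\approx1$. A candidate $\theta$ is refuted if $G(\theta)$ is noticeably above or below $1$.

**Refutation by illumination.** If $G\le1$ on a convex set $Z$, then $G\le\lambda$ on $(1-\lambda)p+\lambda Z$. So a run either refutes some point of $Z$, or it refutes an entire shrunken translate of $Z$. We may put this translate anywhere, because $p$ need not be a plausible parameter.

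The difficulty is to choose $Z$ from the set $W$ of surviving candidates. The convex hull is too large, since a run may refute just one of its vertices. A small central region has translates that contain too few candidates. We use the expectile region
$$Z_m(W)=\Big\{\frac{\sum_{\theta\in W}w(\theta)\,\theta}{\sum_{\theta\in W}w(\theta)}\ :\ 1\le w(\theta)\le m+1\Big\}.$$
Any cut into $Z_m(W)$ reduces a suitable potential by a fraction $1/(m+2)$. The next result shows that $m$ of order $2^d$ already makes the region large enough.

**Proposition 1 (Robust illumination).** *Let $W\subset\mathbb R^d$ be finite and not contained in a hyperplane. Let $\lambda\in(0,1)$, and let $m\ge2e(1+1/\lambda)^d$ be an integer. Then some translate of $\lambda Z_m(W)$ contains at least $|W|/m$ points of $W$.*

**Lower bounds.** The hard average-reward MDP hides a vertex of the cube. Its state is an ordered list of signs. At each step, the agent is offered the chance to flip a random entry and move it to the front, at a price that grows with the entry's position. This rule makes the optimal cost linear in the hidden vertex with only two actions.

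With a finite horizon, the dependence of the values on $\theta^*$ must also die out before the last stage, where the rewards would reveal it. We arrange this by replacing the cube with a set of almost $2^d$ points that is hard to illuminate even approximately.

## 4 Main Results for the Online Setting

### 4.1 Algorithm

The agent keeps an upper bound $\bar\rho$ on $\rho^*$ and acts through *runs*, which follow one another without resets.

> **Run$(p)$.** Play $\pi_p$. After $n$ steps, let $D$ be the sum of $\bar\rho-r_t$ over these steps. Stop as soon as $D\ge\beta(n)/\eta$. The completed run has *deficit rate* $\omega=D/n$ and *profile* $G(\theta)=D^{-1}\sum_t\Delta_\theta(s_t,a_t)$.

A search routine fixes the precision $\eta$ and makes runs until it has evidence that $\bar\rho$ is too large. The outer loop then lowers $\bar\rho$. Everything stops after $T$ steps in total.

> **Algorithm 1: Level-AVG**
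> 1. Set $\bar\rho\leftarrow1$.
> 2. For each epoch $1,2,\dots$:
>    - Call the search routine. Let $\omega_{\min}$ be the least deficit rate among its runs.
>    - Set $\bar\rho\leftarrow\bar\rho-\eta\,\omega_{\min}$.

Our main search routine implements the idea of Section 3.

> **Algorithm 2: Illuminate**
> 1. Set $\eta=\frac1{10d}$, $\lambda=\frac{d}{\kappa(d+1)}$, $m=\lceil15(1+\kappa)^d\rceil$ and $\alpha=\frac1{\kappa dT}$.
> 2. Set $W\leftarrow\alpha\mathbb Z^d\cap[-B-\alpha,B+\alpha]^d$.
> 3. While $W$ is not contained in a hyperplane:
>    - Choose $p$ to maximize $\big|W\cap\big((1-\lambda)p+\lambda Z_m(W)\big)\big|$, and execute Run$(p)$.
>    - Set $W\leftarrow\{\theta\in W:(1-3\eta)/\kappa\le G(\theta)\le1+2\eta\}$.

The second routine saves memory by keeping an ellipsoid $c+U\mathbb B$ in place of $W$.

> **Algorithm 3: Ellipsoid search**
> 1. Set $\eta=\frac1{10}$, $\lambda=\frac1{2\kappa}$, $J=\lceil2\kappa d^2\rceil$, $c\leftarrow0$ and $U\leftarrow(B+1)I$.
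> 2. For each $u\in J^{-1}\mathbb Z^d\cap[-1,1]^d$:
>    - Execute Run$(c+Uu/(1-\lambda))$. For each of the $2d$ test points $z=c\pm Ue_i/(2d)$, compute $v_z=D^{-1}\sum_t[\phi(s_t,\pi_z(s_t))-\phi(s_t,a_t)]$.
>    - If $\langle v_z,z\rangle>1+2\eta$ for some test point, replace $c+U\mathbb B$ by the smallest ellipsoid containing its intersection with $\{\theta:\langle v_z,\theta-c\rangle\le\|U^\top v_z\|/(2d)\}$, and restart step 2.
> 3. Return once step 2 finishes without a restart.

### 4.2 Theoretical Guarantee

**Theorem 1.** *Under Assumption 1, Algorithm 1 with Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$\mathrm R(T)=O\Big(d^{5/2}\Lambda^{3/2}\sqrt{(1+\kappa)^dHT}\Big).$$

**Theorem 2.** *Under Assumption 1, Algorithm 1 with Algorithm 3 satisfies, with probability at least $1-\delta$,*
$$\mathrm R(T)=O\Big(d\,\Lambda^{3/2}(2d\sqrt\kappa)^d\sqrt{HT}\Big).$$
*It stores $O(d^2)$ real numbers. Each step takes $2d+1$ linear maximizations over the current actions and $O(d^2)$ further operations.*

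**Theorem 3.** *Let $d\ge2$, $H\ge1$ and $T\ge1$. There is a family of communicating two-action MDPs with linear $q^*$, $B=H\sqrt d$ and span at most $H$, such that every agent has*
$$\mathbb E\,\mathrm R(T)\ge\min\Big\{\frac{T}{32d^3},\ \frac{\sqrt{2^dHT}}{120}\Big\}$$
*on some member. The members share their features, deterministic rewards and initial state. The bound holds even if the agent may also make $T$ simulator queries at arbitrary state-action pairs.*

The proofs are in Appendices B and C.

**Regret optimality.** For linear $q^*$ with $B\ge H\sqrt d$ and $T\ge2^dH$, Theorems 1 and 3 match up to a polynomial in $\log(BT)$. For smaller $T$, the regret is at least $T/(120d^3)$. We do not claim that the base $1+\kappa$ is optimal when $\kappa>1$. These bounds concern worst-case features, so they do not replace the polynomial bounds for tables.

**Memory and computation.** Neither algorithm estimates transitions or stores past states. Algorithm 2 keeps one counter per grid point and is not computationally efficient. Algorithm 3 is efficient but has a worse dependence on $d$.

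## 5 Main Results for the Simulator Setting

We now turn to the finite-horizon model in which the earlier lower bounds were proved. States are divided into $L$ stages, episodes start at a fixed state $s_1$, and rewards lie in $[0,1]$. The optimal action values satisfy $Q^*=\langle\theta^*,\phi\rangle$ with $\|\theta^*\|\le B$. As in Weisz et al. (2021a, 2022), one parameter serves all stages, and the features may depend on the stage.

An algorithm sees all features and may query any state-action pair for a reward and a next state. With probability at least $3/4$, it must output a possibly history-dependent policy whose value at $s_1$ is within $\epsilon$ of optimal. Let $N(d,L,B,\epsilon)$ be the least query budget that suffices on all such MDPs.

**Theorem 4.**

1. *For $\epsilon\le1$, we have $N(d,L,B,\epsilon)=\widetilde O(2^dL^3/\epsilon^2)$. Complete episodes from $s_1$ suffice for this.*
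2. *For every $\xi>0$ there is a constant $C$ such that*
$$N(d,L,B,\epsilon)\ge2^{(1-\xi)d}/\epsilon^2$$
*whenever $d\ge C$, $L\ge Cd^2$, $\epsilon\le1/(Cd)$ and $B\ge L\sqrt d$.*

For example, $N(d,d^3,d^4,d^{-2})=2^{(1+o(1))d}$. Thus neither resets nor a simulator improve the exponent. Unlike Theorem 3, this lower bound uses exponentially many actions. The proof is in Appendix D.

## 6 Conclusions

Under linear realizability alone, the minimax regret in average-reward MDPs is, up to logarithmic factors, the tabular rate with $SA$ replaced by $2^d$. The same exponent governs finite-horizon problems. We leave open whether it can be attained with memory polynomial in $d$.

## A Technical Lemmas

### A.1 Proof of Lemma 1

We use the following form of Freedman's inequality. If $X_t$ are martingale differences with $|X_t|\le c$, and $0<\tau\le1/c$, then with probability at least $1-e^{-\iota}$,
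$$\sum_tX_t\le\tau\sum_t\mathbb E[X_t^2\mid\text{past}]+\iota/\tau .\tag{2}$$
It follows from Markov's inequality and $e^x\le1+x+x^2$ for $x\le1$. The variance argument below is standard; compare Zamir et al. (2026).

Fix an interval of length $n$. Write $P_t=P_{s_t,a_t}$ and $X_t=h^*(s_{t+1})-P_th^*$. Let $\sigma_t^2$ be the conditional variance of $X_t$, and let $V=\sum_t\sigma_t^2$. By (1),
$$\Delta(s_t,a_t)=\rho^*-r(s_t,a_t)+h^*(s_t)-h^*(s_{t+1})+X_t.\tag{3}$$

Let $g=\max h^*-h^*\in[0,H]$. By (1), $P_tg\ge g(s_t)-1$, so $g(s_t)^2-(P_tg)^2\le2H$. Hence $\sigma_t^2\le P_tg^2-g(s_t)^2+2H$. Summing gives
$$V\le2Hn+H^2+\sum_tY_t,\qquad Y_t=P_tg^2-g(s_{t+1})^2.$$
We have $|Y_t|\le H^2$. Its conditional variance is at most $4H^2\sigma_t^2$, because squaring is $2H$-Lipschitz on $[0,H]$. By (2) with $\tau=1/(8H^2)$, we get $\sum_tY_t\le V/2+8H^2\iota$. Therefore $V\le\bar V:=4Hn+18H^2\iota$.

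Now apply (2) to $\pm X_t$ with $\tau=\sqrt{\iota/\bar V}\le1/H$:
$$\Big|\sum_tX_t\Big|\le2\sqrt{\bar V\iota}\le4\sqrt{Hn\iota}+9H\iota .$$
The Azuma–Hoeffding inequality gives $|\sum_t(r_t-r(s_t,a_t))|\le\sqrt{n\iota}$, except with probability $2e^{-\iota}$. Summing (3) proves the claim for this interval, with total failure probability $5e^{-\iota}$. There are at most $T^2$ intervals. ∎

### A.2 The Expectile Region

Let $W$ be finite and not contained in a hyperplane. Let $\mathbb E$ denote the average over $\theta\in W$, and put $\bar\theta=\mathbb E\theta$ and $Z=Z_m(W)$.

The set $Z$ is a polytope, since it is the image of a cube under a linear-fractional map with positive denominator. It contains $\bar\theta$ and all points $\bar\theta+\frac{m}{|W|+m}(\theta-\bar\theta)$ with $\theta\in W$. So it has positive volume.

**Lemma 2.** *Let $f$ be an affine function.*

1. *If $f\le0$ on $Z$, then $\mathbb Ef_+\le-f(\bar\theta)/m$.*
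2. *Otherwise, $\mathbb Ef_+>\mathbb E|f|/(m+2)$.*

*Proof.* At the point of $Z$ with weights $w$, the value of $f$ is $\mathbb E[wf]/\mathbb Ew$. The largest possible numerator is $\mathbb Ef+m\mathbb Ef_+$. Hence $f\le0$ on $Z$ if and only if $\mathbb Ef+m\mathbb Ef_+\le0$. The first claim follows from $\mathbb Ef=f(\bar\theta)$, and the second from $\mathbb Ef=2\mathbb Ef_+-\mathbb E|f|$. ∎

### A.3 Proof of Proposition 1

Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $W$. Let $K_i=\operatorname{conv}(Z\cup\{\theta_1,\dots,\theta_i\})$.

**Step 1: The samples add little volume.** Let $K\supseteq Z$ be a polytope. For each facet $F$, let $|F|$ be its area. Let $f_F$ be the signed distance to its hyperplane, with $f_F\le0$ on $K$.

Adding a point $\theta$ to $K$ adds one pyramid over each facet visible from $\theta$. Also, $K$ itself is the union of the pyramids over its facets with apex $\bar\theta$. Thus
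$$\operatorname{vol}\operatorname{conv}(K\cup\{\theta\})-\operatorname{vol}K=\frac1d\sum_F|F|\,f_F(\theta)_+,\qquad \operatorname{vol}K=-\frac1d\sum_F|F|\,f_F(\bar\theta).$$
By Lemma 2(1), the expected increase is at most $\operatorname{vol}K/m$. Applying this to $K_0,\dots,K_{m-1}$ gives
$$\mathbb E\operatorname{vol}K_m\le(1+1/m)^m\operatorname{vol}Z\le e\operatorname{vol}Z.\tag{4}$$

**Step 2: Overlap energy.** Let $Y=\lambda Z$ and $v=\operatorname{vol}Y$. Define
$$\mathcal E=\mathbb E\operatorname{vol}\big((\theta_1+Y)\cap(\theta_2+Y)\big).$$
The function $\chi(x)=\sum_i\mathbf 1\{x\in\theta_i+Y\}$ has integral $mv$, and $\mathbb E\int\chi^2\le mv+m^2\mathcal E$. It is supported in $K_m+\lambda K_m=(1+\lambda)K_m$. By (4), this set has expected volume at most $e(1+1/\lambda)^dv\le mv/2$.

The Cauchy–Schwarz inequality, applied jointly over $x$ and the samples, gives
$$m^2v^2\le\frac{mv}2\,(mv+m^2\mathcal E).$$
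Hence $\mathcal E\ge v/m$.

The reflection $x\mapsto\theta_1+\theta_2-x$ maps $(\theta_1+Y)\cap(\theta_2+Y)$ onto $(\theta_1-Y)\cap(\theta_2-Y)$. Let $\mu(y)$ be the fraction of $W$ in $y+Y$, which equals $\Pr(y\in\theta_1-Y)$. Then $\int\mu=v$, and the reflection shows that $\int\mu^2=\mathcal E\ge v/m$. Therefore $\max_y\mu(y)\ge1/m$. ∎

### A.4 The Potential

For a set $S$ of $d+1$ points in $\mathbb R^d$, let $[S]$ be the absolute determinant of the vectors $(1,\theta)$, $\theta\in S$. Define
$$\Phi(W)=\sum_{S\subseteq W,\ |S|=d+1}[S],\qquad \|f\|_W=\sum_{\theta\in W}|f(\theta)|.$$
Up to scaling, $\Phi(W)$ is the volume of the lift zonoid of $W$. It vanishes exactly when $W$ lies in a hyperplane.

**Lemma 3.** *If $W'\subseteq W$, $\Phi(W)>0$, and $f$ is a nonzero affine function, then $\Phi(W')/\Phi(W)\le\|f\|_{W'}/\|f\|_W$.*

*Proof.* We may assume $\Phi(W')>0$. Then $\|f\|_X>0$ for every $X\supseteq W'$. Fix such an $X$ and a point $x\notin X$.

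For $S\subseteq X$ with $[S]>0$, use Cramer's rule to write $x$ as an affine combination of $S$, and apply $f$. This gives
$$[S]\,|f(x)|\le\sum_{y\in S}\big[(S\setminus\{y\})\cup\{x\}\big]\,|f(y)|.$$
The inequality is trivial when $[S]=0$. Summing over $S$ yields
$$\Phi(X)\,|f(x)|\le\big(\Phi(X\cup\{x\})-\Phi(X)\big)\,\|f\|_X.$$
Equivalently, $\Phi(X)/\|f\|_X$ does not decrease when $x$ is added. Add the points of $W\setminus W'$ one at a time. ∎

## B Proofs of Theorems 1 and 2

We first analyze a single run, then the outer loop, and then the two search routines. Throughout, we work on the event of Lemma 1. Let $\mathcal N$ be the ball of radius $1/(\kappa T)$ around $\theta^*$. Call a completed run *tight* if $\bar\rho-\rho^*\le\eta\omega$.

### B.1 Analysis of a Run

**Lemma 4.** *Suppose $\bar\rho\ge\rho^*$. The profile of a completed Run$(p)$ is convex and satisfies $G(p)=0$. Moreover:*

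1. *$G\le1+2\eta$ on $\mathcal N$.*
2. *If the run is tight, then $G\ge(1-3\eta)/\kappa$ on $\mathcal N$.*
3. *$\bar\rho-\rho^*\le(1+\eta)\omega$ and $\eta\omega>1/T$.*

*Proof.* Each $\Delta_\theta(s_t,a_t)$ is convex and $2$-Lipschitz in $\theta$, and it vanishes at $\theta=p$.

Let $\Gamma=D^{-1}\sum_t\Delta(s_t,a_t)\ge0$. The regret of the run is $D-n(\bar\rho-\rho^*)$, and $\beta(n)\le\eta D$. So Lemma 1 and Assumption 1 give
$$\Big|\Gamma-1+\frac{\bar\rho-\rho^*}{\omega}\Big|\le\eta,\qquad \frac\Gamma\kappa\le G(\theta^*)\le\Gamma .$$
In particular $\Gamma\le1+\eta$, and $\Gamma\ge1-2\eta$ if the run is tight. Since $D\ge10/\eta$, on $\mathcal N$ we have $|G-G(\theta^*)|\le2n/(\kappa TD)\le\eta/\kappa$. This proves the first two claims. The third follows from $\Gamma\ge0$ and $\eta D/n\ge10/T$. ∎

### B.2 Analysis of Algorithm 1

Call a search routine *$N$-sound* if, whenever $\bar\rho\ge\rho^*$, it starts at most $N$ runs and can return only if one of its runs was not tight.

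**Lemma 5.** *With an $N$-sound routine,*
$$\mathrm R(T)\le16\eta^{-1}\sqrt{MHT\iota},\qquad M=N(2+2\eta^{-1}\ln T).$$

*Proof.* Let $x=\bar\rho-\rho^*$, which starts in $[0,1]$. Consider a completed epoch that begins with $x\ge0$. Soundness and Lemma 4(3) give
$$1/T<\eta\,\omega_{\min}<x\le(1+\eta)\,\omega_{\min}.$$
The next value of $x$ therefore lies in $(0,(1-\eta/2)x]$. It follows that $\bar\rho\ge\rho^*$ always holds, and that at most $2+2\eta^{-1}\ln T$ epochs are started. So there are at most $M$ runs.

A run of length $n$, completed or not, has regret at most $D\le\beta(n)/\eta+1$. The lengths sum to $T$, so by Cauchy–Schwarz
$$\mathrm R(T)\le\eta^{-1}\big(5\sqrt{MHT\iota}+11MH\iota\big).$$
This proves the claim if $MH\iota\le T$. Otherwise the claim follows from $\mathrm R(T)\le T$. ∎

### B.3 Proof of Theorem 1

**Step 1: Algorithm 2 returns only after a run that is not tight.** The corners of a grid cell containing $\theta^*$ lie in $\mathcal N$. By Lemma 4, they survive every tight run. They are not contained in a hyperplane.

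**Step 2: Each completed run multiplies $\Phi(W)$ by at most $1-1/(m+2)$.** Let $Z=Z_m(W)$, and let $W'$ be the set of survivors. There are two cases.

Suppose first that $G(z)>1+2\eta$ for some $z\in Z$. By convexity, there is an affine function $f\le G-(1+2\eta)$ with $f(z)>0$. Every candidate with $f>0$ is removed. Lemma 2(2) then gives $\|f\|_{W'}\le(1-\frac1{m+2})\|f\|_W$, and Lemma 3 applies.

Suppose instead that $G\le1+2\eta$ on $Z$. Since $G(p)=0$, on $(1-\lambda)p+\lambda Z$ we have
$$G\le\lambda(1+2\eta)<(1-3\eta)/\kappa .$$
The last inequality is equivalent to $\eta(5d+3)<1$. So all candidates in this set are removed. Since $2e(1+1/\lambda)^d\le2e^2(1+\kappa)^d\le m$, Proposition 1 and the choice of $p$ show that there are at least $|W|/m$ of them. Apply Lemma 3 with $f\equiv1$.

**Step 3: The final bound.** The potential is an integer multiple of $\alpha^d$, and a run starts only when it is positive. Let $J_0=B/\alpha+1$. The initial grid has at most $(3J_0)^d$ points, and each determinant is at most $(d+1)!\,J_0^d\alpha^d$. So initially $\Phi\le(3J_0)^{d(d+2)}\alpha^d$.

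Algorithm 2 is therefore $N$-sound with
$$N=1+(m+2)\,d(d+2)\ln(3J_0)=O\big((1+\kappa)^dd^2\Lambda\big).$$
Lemma 5 with $\eta=1/(10d)$ and $\iota\le2\Lambda$ completes the proof. ∎

### B.4 Proof of Theorem 2

We use the shallow-cut formula of the ellipsoid method (Bland et al., 1981). For $v_z\ne0$, the update in Algorithm 3 takes $O(d^2)$ operations and multiplies the volume by
$$\frac{d+1/2}{d+1}\Big(\frac{d^2-1/4}{d^2-1}\Big)^{(d-1)/2}\le e^{-1/(8(d+1))}.$$

**The number of runs.** By construction, $\langle v_z,\theta\rangle\le G(\theta)$ for all $\theta$, with equality at $\theta=z$. When an update occurs, $v_z\neq0$, and by Lemma 4(1) every $\theta\in\mathcal N$ satisfies
$$\langle v_z,\theta\rangle\le1+2\eta<\langle v_z,z\rangle\le\langle v_z,c\rangle+\|U^\top v_z\|/(2d).$$
Hence the ellipsoid always contains $\mathcal N$. Comparing volumes, there are at most $8d(d+1)\ln(\kappa T(B+1))$ updates. Each pass through step 2 has at most $(2J+1)^d=O((4\kappa d^2)^d)$ runs.

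**The last pass.** Suppose a pass finishes without an update. Write $\theta^*=c+Ux$ with $\|x\|\le1$. Consider a run whose grid point satisfies $\|x-u\|_\infty\le1/(2J)$. Then
$$\theta^*=(1-\lambda)p+\lambda z',\qquad z'=c+U(x-u)/\lambda .$$
Since $\|(x-u)/\lambda\|_1\le1/(2d)$, the point $z'$ is a convex combination of the test points. Thus $G(\theta^*)\le\lambda(1+2\eta)<(1-3\eta)/\kappa$. By Lemma 4(2), this run is not tight.

The routine is therefore $N$-sound with $N=O((4\kappa d^2)^dd^2\Lambda)$, and Lemma 5 gives the regret bound. The algorithm stores $c$, $U$, $u$, $p$, the test points, the $2d$ running sums and a few scalars. This gives the claims on space and time. ∎

## C Proof of Theorem 3

Both lower bounds use the chain rule for relative entropy, Pinsker's inequality, and the Bernoulli bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. Symbols introduced in Appendices C and D are local to them.

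**Step 1: The construction.** Let $n=d-1$ and
$$\epsilon=\min\Big\{\frac1{4n^3},\ \frac1{10}\sqrt{2^nH/T}\Big\}.$$
A *list* is a vector $\ell\in\mathbb Z^n$ whose absolute values are $1,\dots,n$ in some order. We call $|\ell_i|$ the position of coordinate $i$. The list $F_k\ell$ is obtained by flipping the sign of the coordinate in position $k$ and moving it to position $1$. The coordinates in positions $1,\dots,k-1$ each move back one place and keep their signs.

For each $w\in\{\pm1\}^n$ we define an MDP $M_w$. A state is a triple $(\ell,k,b)$ consisting of a list, an offer $k\in\{1,\dots,n\}$ and a bit $b$. Action $a=0$ leads to $\ell'=\ell$, and action $a=1$ leads to $\ell'=F_k\ell$. The reward is
$$r=\tfrac12\big[1+b-a\,n\epsilon(k-1)\big]\in[0,1].$$
The next offer is uniform. Independently, the next bit satisfies
$$\Pr(b'=1)=\Big(1-\frac1H\Big)b+\frac1H\Big(\frac12+\epsilon\,\mathbf 1\{\operatorname{sgn}\ell'=w\}\Big).\tag{5}$$
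This slowly changing bit is the device of Jaksch et al. (2010). The initial state is any fixed state with $b=0$.

The MDP is communicating. To reach a given list, move the coordinates to the front in decreasing order of their target positions, correcting each sign with $F_1$. Every sequence of offers and bits has positive probability.

**Step 2: Realizability.** Call coordinate $i$ *wrong* if $\operatorname{sgn}\ell_i\ne w_i$. The sum of the positions of the wrong coordinates is
$$C_w(\ell)=\frac{n(n+1)}4-\frac12\langle\ell,w\rangle .$$
If $j$ wrong coordinates have positions below $k$, then
$$C_w(F_k\ell)+(k-1)-C_w(\ell)=\begin{cases}j-1&\text{if the coordinate in position $k$ is wrong,}\\ j+k&\text{otherwise.}\end{cases}$$
This equals $-1$ if $k$ is the first wrong position, and it is nonnegative otherwise. Define
$$2q^*((\ell,k,b),a)=Hb-n\epsilon\big[C_w(\ell')+a(k-1)\big].$$
Maximizing over $a$ gives
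$$2h^*(\ell,k,b)=Hb-n\epsilon\,C_w(\ell)+n\epsilon\,\mathbf 1\{k\text{ is the first wrong position of }\ell\}.$$
At the next state, the last term has expectation $\epsilon\,\mathb 1\{\operatorname{sgn}\ell'\ne w\}$. This complements the indicator in (5), so
$$2P_{s,a}h^*=(H-1)b+\tfrac12+\epsilon-n\epsilon\,C_w(\ell').$$
Adding $2r$ shows that (1) holds with $\rho^*=3/4+\epsilon/2$. The span of $h^*$ is at most $(H+n^3\epsilon)/2\le H$.

Finally, $q^*=\frac{n\epsilon}4\langle\ell',w\rangle+c(s,a)$, where $c$ does not depend on $w$ and $|c|\le H/2$. So $q^*$ is linear with
$$\phi(s,a)=H^{-1}\big(n\epsilon\ell'/4,\ c(s,a)\big),\qquad\theta^*=H(w,1).$$
These satisfy $\|\phi\|\le1$ and $\|\theta^*\|=H\sqrt d$.

**Step 3: The regret.** Let $N_w$ count the steps $t\le T$ with $\operatorname{sgn}\ell_{t+1}=w$. Summing (5) and using $b_1=0$ gives $\sum_{t\le T}\mathbb E_wb_t\le T/2+\epsilon\,\mathbb E_wN_w$. Since $r_t\le(1+b_t)/2$,
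$$\mathbb E_w\mathrm R(T)\ge\frac\epsilon2\,(T-\mathbb E_wN_w).\tag{6}$$

Let $M_0$ be the MDP with the indicator in (5) removed. A transition or simulator query has different laws in $M_0$ and $M_w$ only for $w=\operatorname{sgn}\ell'$. In that case the two values of (5) differ by $\epsilon/H$, and the value $y$ under $M_w$ satisfies $y(1-y)\ge3/(16H)$. The relative entropy is then at most $6\epsilon^2/H$.

There are at most $2T$ observations, so
$$2^{-n}\sum_w\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_w)\le\frac{12T\epsilon^2}{2^nH}\le\frac{12}{100}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Since $\sum_wN_w=T$, the average of $\mathbb E_wN_w$ is at most $2^{-n}T+T/4\le3T/4$. By (6), some $w$ has expected regret at least $\epsilon T/8$, which implies the stated bound. ∎

## D Proof of Theorem 4

### D.1 The Upper Bound

Concatenate episodes by returning to $s_1$ after stage $L$. Equation (1) then holds with $\rho^*=V^*(s_1)/L$ and, at stage $t$,
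$$q^*(s,a)=Q^*(s,a)-(L-t+1)\rho^*.$$
The gaps are unchanged, and $h^*\in[-L\rho^*,L(1-\rho^*)]$. So Assumption 1 holds with $\kappa=1$, and we may take $H=L$.

By Theorem 1 with $T=KL$ and $\delta=1/(2T)$, the expected regret over $K$ episodes is $\widetilde O(L\sqrt{2^dK})$. Output the policy that the agent follows in a uniformly random episode, given its memory at the start of that episode. The expected suboptimality of this policy is $\widetilde O(L\sqrt{2^d/K})$. This is at most $\epsilon/4$ for some $K=\widetilde O(2^dL^2/\epsilon^2)$, and Markov's inequality finishes the proof. ∎

### D.2 A Set That Is Hard to Illuminate

**Lemma 6.** *For each integer $k\ge5$ there is $\sigma\in(0,1)$ with the following property. Let $m\ge1$, $n=(k+1)m$ and $\gamma=\sigma/(96\sqrt n)$. There is a set $\Theta\subset[-1,1]^n$ of $2^{km}$ points, and for each unit vector $u$ a subset $X(u)$ of at most $2\cdot12^m/\gamma$ points, such that every $\theta\in\Theta\setminus X(u)$ has a unit vector $\nu=\nu(u,\theta)$ with*
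$$\langle\nu,u\rangle\le-\gamma,\qquad\langle\nu,\theta'-\theta\rangle\le-\gamma\quad\text{for all }\theta'\in\Theta\setminus\{\theta\}.\tag{7}$$

*Proof.* **Step 1: The points.** Let $R=2^{k(k+1)}$, and consider words in $\{1,\dots,R\}^m$. The fraction that agree with a given word in more than $m/k$ places is at most $2^mR^{-m/k}=2^{-km}$. We can therefore greedily assign a word $g(w)$ to each $w=(w_1,\dots,w_m)\in(\{\pm1\}^k)^m$ so that any two of these words agree in at most $m/k$ places.

Number the elements of $\{\pm1\}^k\times\{1,\dots,R\}$ from $1$ to $2^kR$. Let $y_b(w)=16^{-j}$, where $j$ is the number of the pair $(w_b,g_b(w))$. In particular, $y_b$ determines $w_b$. Let $\sigma$ be the square of the least possible value of $y_b$. The points of $\Theta$ are
$$\theta(w)=\big((1-y_b^2)\,w_b,\ y_b\big)_{b=1}^m .$$

**Step 2: Averages of differences.** Fix $\theta=\theta(w)$. Let $z=\mathbb E\theta'-\theta$ for any distribution of $\theta'$ on $\Theta\setminus\{\theta\}$, and write $y_b'$ for the last coordinate of block $b$ of $\theta'$. Each block has one of three types.

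- *Type 0:* $\Pr(y_b'=y_b)>1/2$. These probabilities sum to at most $m/k$, so at most $2m/k$ blocks have this type.
- *Type 1:* not type 0, and $\mathbb E\,y_b'^2\ge2y_b^2$. Then each of the first $k$ coordinates of the block satisfies $-w_{b,i}z_{b,i}\ge\mathbb E\,y_b'^2-y_b^2\ge\sigma$.
- *Type 2:* all other blocks. Splitting into the cases $y_b'=y_b$, $y_b'\le y_b/16$ and $y_b'\ge16y_b$ gives
$$\mathbb E\,y_b'\le\frac{y_b}2+\frac{y_b}{16}+\frac{\mathbb E\,y_b'^2}{16y_b}\le\frac{3y_b}4 .$$
Hence $-z_{b,k+1}\in[y_b/4,\,y_b]$.

Suppose we know the types and a vector $\hat z$ with $\|\hat z-z\|\le\sigma/8$. In a block of type 1, the signs of $\hat z$ determine $w_b$. In a block of type 2, we have $-\hat z_{b,k+1}\in[y_b/8,\,9y_b/8]$. These intervals are disjoint for different values of $y_b$, so again $w_b$ is determined. There are at most $3^m$ choices of types and $2^{2m}$ choices of signs on the blocks of type 0. So each $\hat z$ is consistent with at most $12^m$ points $\theta$.

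**Step 3: Separation.** Let $X(u)$ consist of those $\theta$ for which
$$\operatorname{conv}\big(\{u\}\cup\{\theta'-\theta:\theta'\in\Theta\setminus\{\theta\}\}\big)$$
contains a point of norm less than $\gamma$. For any other $\theta$, let $x$ be the point of least norm in this hull. Then $\nu=-x/\|x\|$ satisfies (7).

If $\theta\in X(u)$, then $\|(1-s)u+sz\|<\gamma$ for some $s\in[0,1]$ and some $z$ as in Step 2. Since $\|z\|\le2\sqrt n$ and $\gamma\le1/2$, we have $s\ge1/(6\sqrt n)$. Dividing by $s$ gives $\|z+\tau u\|\le\sigma/16$ for some $\tau\in[0,6\sqrt n]$.

Round $\tau$ down to a multiple $\hat\tau$ of $\sigma/16$, and set $\hat z=-\hat\tau u$. Then $\|\hat z-z\|\le\sigma/8$. There are at most $2/\gamma$ values of $\hat\tau$, so Step 2 gives $|X(u)|\le2\cdot12^m/\gamma$. ∎

### D.3 The Lower Bound

As in Weisz et al. (2021a), we make the dependence on the unknown parameter decay geometrically over the stages.

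Fix $k\ge5$ with $5/(k+1)<\xi$. Apply Lemma 6 with $m=\lfloor(d-1)/(k+1)\rfloor$. Put
$$\epsilon_0=\frac{3\epsilon}{\gamma^2},\qquad \zeta=\frac{2\cdot12^m/\gamma+1}{|\Theta|}\le\frac3\gamma\,2^{-(k-4)m}.$$
If $C$ is large enough, then $\epsilon_0\le1/4$, $\zeta\le1/4$ and $L\ge4n/\gamma^2$.

**Step 1: The construction.** The states form a tree with deterministic transitions. Each state $s$ carries a vector $\ell=\|\ell\|u$, where $u=u(s)$ is a unit vector, chosen arbitrarily if $\ell=0$. The root carries $\epsilon_0e_1$.

The actions at $s$ are the points $a\in\Theta\setminus X(u)$. With $\nu=\nu(u,a)$, action $a$ leads to a child $s'$ carrying
$$\ell'=\ell+\gamma\|\ell\|\nu .$$
By (7), $\|\ell'\|^2\le(1-\gamma^2)\|\ell\|^2$. Let $c(s,a)=\gamma\|\ell\|\langle\nu,a\rangle$, so that $|c|\le\epsilon_0/96$. For $\theta\in\Theta$, define
$$Q_\theta(s,a)=\langle\ell',\theta\rangle-c(s,a)=\langle\ell,\theta\rangle+\gamma\|\ell\|\langle\nu,\theta-a\rangle .$$
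By (7), $\max_aQ_\theta(s,a)=\langle\ell,\theta\rangle-e_\theta(s)$ with $0\le e_\theta(s)\le\epsilon_0/48$. Moreover, $e_\theta(s)=0$ unless $\theta\in X(u(s))$.

In the MDP $M_\theta$, rewards are Bernoulli with mean
$$\tfrac12-c(s,a)+\begin{cases}e_\theta(s')&\text{at stages }t<L,\\ \langle\ell',\theta\rangle&\text{at stage }L.\end{cases}\tag{8}$$
At stage $L$ we have $|\langle\ell',\theta\rangle|\le\epsilon_0\sqrt n\,e^{-2n}\le\epsilon_02^{-n}$. All means therefore lie in $[1/4,3/4]$.

Backward induction gives $Q^*=Q_\theta+(L-t+1)/2$ at stage $t$. This is linear, with $\theta^*=L(\theta,1)$ and
$$\phi(s,a)=L^{-1}\big(\ell',\ (L-t+1)/2-c(s,a)\big),$$
both padded with zeros to dimension $d$. These satisfy $\|\phi\|\le1$ and $\|\theta^*\|\le L\sqrt d$.

**Step 2: The number of queries.** Let $M_0$ be the MDP with the last term of (8) removed. For any query, the squared difference between the means in $M_0$ and $M_\theta$ is at most $\epsilon_0^2\zeta$ on average over $\theta$. After $N$ queries, the average of $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)$ is thus at most $6N\epsilon_0^2\zeta$.

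If $\theta\notin X(e_1)$, then every action $a\ne\theta$ at the root has gap at least $\gamma^2\epsilon_0=3\epsilon$. An $\epsilon$-optimal policy must therefore play $\theta$ there with probability greater than $1/2$. Let $E_\theta$ be the event that the output policy does so. These events are disjoint.

Average over $\theta$ and apply Pinsker's and Jensen's inequalities. For a successful algorithm this gives
$$\frac34\Big(1-\frac{|X(e_1)|}{|\Theta|}\Big)\le\frac1{|\Theta|}\sum_\theta\mathbb P_\theta(E_\theta)\le\frac1{|\Theta|}+\sqrt{3N\epsilon_0^2\zeta}.$$
The square root must be at least $3/4-\zeta\ge1/2$. Hence
$$N\ge\frac1{12\epsilon_0^2\zeta}\ge\frac{\gamma^5\,2^{(k-4)m}}{324\,\epsilon^2}.$$
Finally, $\gamma\ge\sigma/(96\sqrt d)$ and $(k-4)/(k+1)>1-\xi$. The right-hand side is therefore at least $2^{(1-\xi)d}/\epsilon^2$ for all sufficiently large $d$. ∎
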